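# Simpler Proofs for Project Deletion in Greedy Participatory Budgeting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit control by deleting projects in participatory budgeting. The question is whether removing at most $r$ of the $m$ projects can make a given project win, or lose, under GreedyAV or GreedyCost. For costs written in binary, Schierreich and Sornat showed that these problems are W[1]-hard in $r$ and NP-hard to approximate within $m^{1-\epsilon}$. They also gave fixed-parameter algorithms for parameters that include the number $c$ of distinct costs.

We give short, complete proofs of their theorems. All lower bounds come from one election with two voters. All algorithms come from one formula for the number of deletions needed to fund a prescribed set. The algorithms apply to greedy rules that scan the projects in a fixed order, and they are faster than before. Up to polynomial factors, they take time $(2r+1)^c$ and, for $n$ voters, time $(n+2)^{2c}c^{O(c)}$. The second bound assumes, as before, that projects of equal score and cost are scanned consecutively.

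## 1 Introduction

Election control, introduced by Bartholdi III *et al.* [1], asks how much the structure of an election must change before its outcome does. In *participatory budgeting* (PB), the candidates are projects with costs, and the winners must fit into a budget. The rules GreedyAV and GreedyCost [12] sort the projects, by approval score and by score per unit of cost respectively, and fund each one that is still affordable when its turn comes.

Faliszewski *et al.* [5] proposed measuring the strength of a losing project by the number of rivals that must be deleted for it to win, and proved that this number is NP-hard to compute. Schierreich and Sornat [11] then studied its parameterized complexity and approximability. Their parameters include the numbers of voters $n$, of distinct costs $c$, of allowed deletions $r$, and of unaffected projects $q=m-r$.

Deletions are awkward to reason about, because the money freed by one deletion can change many later decisions. We avoid tracking these changes by choosing the *funded* set first. The necessary deletions can then be read off directly.

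### 1.1 Our Contribution

The main result of [11] is a classification consisting of six theorems, and we reprove all six. Table 1 compares the arguments.

| Result in [11] | Argument in [11] | Argument here |
|---|---|---|
| Thms. 1, 2: W[1]-hard in $r$, and in $q$ for the destructive goal | a reduction for each goal | Lemma 1 |
| Thm. 3: FPT in $n+c$, if projects of equal score and cost are consecutive | a lemma on minimum solutions, then integer programs with three kinds of variables, $O(nc)$ in total | Lemma 2, then integer programs with $c$ variables |
| Thm. 4: FPT in $r+c$ and in $q+c$ | for $r+c$, a tree of $r^{O(c^2)}$ states with auxiliary projects and partial simulations | Lemma 2, then $2r+1$ choices per cost; for $q+c$, a split on the size of the funded set |
| Thms. 5, 6: no $m^{1-\epsilon}$-approximation unless P = NP | further reductions; the one presented has three voters and two kinds of guards | Lemma 1 again |

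*Table 1. The theorems of [11] and their proofs.*

Each lemma covers both rules and both goals at once, and two voters suffice for every lower bound. We use no result of [11] or [5]. Our only external tools are the hardness of Subset Sum and Perfect Code, and integer programming in fixed dimension.

Theorem 3 of [11] is phrased for greedy rules that consider projects of equal score and cost consecutively. Its proof fixes the order of consideration before any deletion is chosen, and we read the hypothesis in the same way. Neither proof addresses rules that reorder the projects adaptively.

### 1.2 Related Work

The layout of our election is due to Faliszewski *et al.* [5] and also appears in [11]. It has projects that encode numbers, then guards, then the distinguished project, and two voters enforce this order. We add an offset to the budget so that at most one guard is ever funded, however many projects are deleted. Boehmer *et al.* [2] use a similar offset and similar guards in a reduction from Sized Subset Sum to bribery. The encoding of perfect codes by digits goes back to Downey and Fellows [4] and is used in [11].

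On the algorithmic side, we keep two ideas from [11]. One is to guess the blocks in which money runs out and solve an integer program. The other is to go through the costs in decreasing order. An exchange argument for a single cost appears in [5], and [11] moves *deleted* projects to the left within each phase of a run. We move *funded* projects to the left, which needs no phases.

Integer programming for inputs with few distinct numbers was studied by Fellows *et al.* [6]. The claim inside our Theorem 4 is in the spirit of proximity bounds for Knapsack (see, e.g., [10]), but does not use them.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$. Numbers are encoded in binary, and $|\mathcal I|$ is the input length.

**Participatory Budgeting.** An election has a set $P$ of $m$ projects with positive integer costs, a budget $B$, and $n$ voters, each approving a subset of $P$. The *score* of a project is the number of voters who approve it. The cost of a set is the sum of the costs of its members.

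An *ordered rule* scans all projects in a polynomial-time computable order and funds each project whose cost is at most the remaining budget. Deleting projects must leave the relative order of the others unchanged. GreedyAV is the ordered rule that scans by non-increasing score, and GreedyCost scans by non-increasing ratio of score to cost. Both break ties by a fixed order.

**Control Problems.** Fix a rule $f$, an election, and a project $p$. A set $X\subseteq P\setminus\{p\}$ is a *solution* for the constructive goal if $f$ funds $p$ once $X$ is deleted. It is a solution for the destructive goal if $f$ then does not fund $p$. Given $0\le r\le m-1$, the problems $f$-CCDC (constructive) and $f$-DCDC (destructive) ask for a solution of size at most $r$. We put $q=m-r$ and let $c$ be the number of distinct costs.

**Parameterized Complexity.** See [3] for the classes FPT, XP, and W[1]. We use three classical results.

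- Subset Sum is NP-hard [8]. The input consists of positive integers $a_1,\dots,a_N$ and a target $T$ with $0<T<\sum_i a_i$. The question is whether some subfamily sums to $T$.
- Perfect Code is W[1]-hard in $k$ [4]. The input is a graph on $N$ vertices and an integer $1\le k<N$. The question is whether some set of exactly $k$ vertices meets every closed neighborhood exactly once.
- Feasibility of an integer linear program with $d$ variables and encoding length $L$ can be decided in time $d^{O(d)}L^{O(1)}$ [7, 9].

## 3 Parameterized Complexity

We begin with the election behind all the lower bounds. Take positive integers $a_1,\dots,a_N$ with sum $S$, a target $0<T<S$, and an integer $M\ge1$. There are two voters, $v_1$ and $v_2$, and the following projects.

| Projects | Cost | Approved by |
|---|---|---|
| $N$ *items* | $a_1,\dots,a_N$ | $v_1,v_2$ |
| $M$ *guards* | $S+T+1$ each | $v_1$ |
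| $p$ | $S+T$ (constructive) or $1$ (destructive) | nobody |

The budget is $2S$ for the constructive goal and $2S+1$ for the destructive goal.

**Lemma 1.** *Let $f$ be GreedyAV or GreedyCost, with any tie-breaking order. Let $X\subseteq P\setminus\{p\}$, and let $\sigma$ be the total cost of the items in $X$. If $X$ spares at least one guard, then $X$ is a solution if and only if $\sigma=T$. For the destructive goal, every solution spares a guard.*

*Proof.* Items have a higher score and a lower cost than guards, and $p$ has score zero. So both rules scan the items, then the guards, then $p$.

All surviving items are funded. This leaves $S+\sigma$ in the constructive case and $S+\sigma+1$ in the destructive case. Two guards together exceed the budget. Hence, if some guard survives, the money left for $p$ is as follows.

| | Constructive | Destructive |
|---|---|---|
| $\sigma<T$ | $S+\sigma$ (no guard funded) | $S+\sigma+1$ (no guard funded) |
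| $\sigma=T$ | $S+T$ (no guard funded) | $0$ (one guard funded) |
| $\sigma>T$ | $\sigma-T-1$ (one guard funded) | $\sigma-T$ (one guard funded) |

Since $\sigma\le S$, the constructive amount reaches $S+T$ only in the middle row. The destructive amount is below $1$ only in the middle row. Finally, if no guard survives in the destructive case, at least $S+1$ remains and $p$ is funded. ∎

Taking $X=\emptyset$ shows that $p$ initially loses in the constructive election and initially wins in the destructive one. A third voter who approves only the items keeps the three groups in the same order. Thus every lower bound below also holds with exactly three voters.

**Theorem 1.** *For $f\in\{\text{GreedyAV},\text{GreedyCost}\}$, the problem $f$-DCDC with two voters is W[1]-hard in $r$, and also in $q$.*

**Theorem 2.** *For the same two rules, $f$-CCDC with two voters is W[1]-hard in $r$.*

*Proof of Theorems 1 and 2.* Take an instance of Perfect Code on the vertex set $[N]$, and write $\Gamma[u]$ for the closed neighborhood of $u$. With $b=N+1$, put
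$$a_u=1+\sum_{v\in\Gamma[u]}b^v,\qquad T=k+\sum_{v=1}^N b^v .$$
Then $T<S$, because $k<N$ and $v\in\Gamma[v]$. For $Y\subseteq[N]$, the sum $\sum_{u\in Y}a_u$ has no carries in base $b$. Its digit $0$ is $|Y|$ and its digit $v$ is $|Y\cap\Gamma[v]|$. So the sum equals $T$ exactly when $Y$ is a perfect code of size $k$.

Build the election with $M=k+1$. If $r=k$, every allowed deletion set spares a guard, and Lemma 1 gives hardness in $r$ for both goals. For the destructive goal, Lemma 1 shows that a solution of any size exists exactly when such a code does. We may therefore also take $r=m-1$, that is, $q=1$. ∎

We turn to the algorithms. Fix an ordered rule. Projects scanned after $p$ have no effect on it, so we name the projects before $p$ as $1,\dots,\ell$, in scanning order.

The goal is met exactly when the amount spent on $[\ell]$ lies in the interval
$$J=\begin{cases}[\,0,\ B-\operatorname{cost}(p)\,]&\text{(constructive)},\\ [\,B-\operatorname{cost}(p)+1,\ B\,]&\text{(destructive)}.\end{cases}$$
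Call $W\subseteq[\ell]$ *good* if $\operatorname{cost}(W)\in J$. For any $W\subseteq[\ell]$, define
$$F(W)=\{\,i\in[\ell] : \operatorname{cost}(W\cap[i-1])+\operatorname{cost}(i)\le B\,\},\qquad \delta(W)=|F(W)\setminus W| .$$
Thus $F(W)$ consists of the projects that fit, at their turn, beside the earlier members of $W$.

Let $\gamma_1>\dots>\gamma_c$ be the distinct costs, and let the *class* $C_j$ consist of the projects in $[\ell]$ of cost $\gamma_j$. For an integer vector $x$ with $0\le x_j\le|C_j|$, let $W(x)$ consist of the first $x_j$ projects of each class $C_j$.

**Lemma 2.** *For an ordered rule, the following are equivalent.*

1. *There is a solution of size at most $r$.*
2. *Some good set $W$ has $\delta(W)\le r$.*
3. *Some good set of the form $W(x)$ has $\delta(W(x))\le r$.*

*Proof.* After $X$ is deleted, project $i$ is funded exactly when $i\notin X$ and it fits beside the projects funded earlier. By induction on $i$, the set funded within $[\ell]$ is $W$ if and only if
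$$W=F(W)\setminus X. \tag{1}$$
A solution $X$ therefore yields a good $W$ with $F(W)\setminus W\subseteq X$. Conversely, a good $W$ costs at most $B$, so $W\subseteq F(W)$. Then $X=F(W)\setminus W$ satisfies (1) and is a solution. Hence the first two statements are equivalent, and $\delta(W)=|F(W)|-|W|$ for good $W$.

The third statement clearly implies the second. Conversely, given a good $W$, put $x_j=|W\cap C_j|$. The set $W(x)$ has the same size and cost as $W$, and it spends at least as much as $W$ on every prefix $[i]$. So $W(x)$ is good and $F(W(x))\subseteq F(W)$, which gives $\delta(W(x))\le\delta(W)$. ∎

**Example 1.** Let the projects before $p$ cost $3,5,3$, with $B=6$, $\operatorname{cost}(p)=3$, and the constructive goal. The good set $\{3\}$ has $F(\{3\})=\{1,2,3\}$ and needs two deletions. Moving it left gives $\{1\}$, with $F(\{1\})=\{1,3\}$. Project 2 no longer fits, so deleting project 3 is enough.

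It remains to search for the vector $x$. Any single vector can be tested in polynomial time.

**Theorem 3.** *Let $f$ be an ordered rule that scans projects of equal score and cost consecutively. Then $f$-CCDC and $f$-DCDC can be solved in time $(n+2)^{2c}\,c^{O(c)}\,|\mathcal I|^{O(1)}$. In particular, both are FPT in $n+c$.*

*Proof.* Grouping by score and cost splits $[\ell]$ into consecutive *blocks* $Q_1,\dots,Q_s$, at most $n+1$ per class. Let $w_h$ be the cost of one project of $Q_h$. Consider sets $W$ that consist of the first $z_h$ projects of each block $Q_h$. Every $W(x)$ has this form.

Put $L_h=\sum_{g\le h}w_gz_g$. Before any project of $Q_h\setminus W$, the set $W$ has spent exactly $L_h$. Hence $\delta(W)$ is the sum of $|Q_h|-z_h$ over all $h$ with $L_h+w_h\le B$. By Lemma 2, the answer is Yes if and only if, for some $R\subseteq[s]$, there are integers $0\le z_h\le|Q_h|$ with
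$$L_s\in J,\qquad L_h+w_h\ge B+1\ \ (h\in R),\qquad \sum_{h\notin R}\bigl(|Q_h|-z_h\bigr)\le r .$$
For the forward direction, take $R=\{h:L_h+w_h>B\}$. For the backward direction, the last sum is at least $\delta(W)$. These are $2^s$ integer programs in $s\le(n+1)c$ variables, which already proves fixed-parameter tractability.

For the stated time, take $W=W(x)$ in the forward direction. Each nonempty class then has a block such that its earlier blocks have $z_h=|Q_h|$ and its later blocks have $z_h=0$. Since $L_h$ is non-decreasing, $R$ selects a final segment of the blocks of each class. Guessing that block and that segment for every class leaves at most $(n+2)^{2c}$ programs, each in at most $c$ variables. ∎

The next result places no condition on tie-breaking.

**Theorem 4.** *For every ordered rule $f$, the problems $f$-CCDC and $f$-DCDC can be solved in time $(2r+1)^c\,|\mathcal I|^{O(1)}$, and also in time $(q^c+c^{O(c)})\,|\mathcal I|^{O(1)}$. In particular, both are FPT in $r+c$ and in $q+c$.*

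*Proof.* For $r+c$, we show that the earlier coordinates of $x$ determine the next one up to an error of $r$.

**Claim.** *Let $W=W(x)$ be good with $\delta(W)\le r$. For $j\in[c]$, put $U=W\cup C_j\cup\dots\cup C_c$ and $y=|F(U)\cap C_j|$. Then $|x_j-y|\le r$.*

Since $U\supseteq W$, we have $F(U)\subseteq F(W)$, and so $y\le x_j+r$.

To prove $y\ge x_j-r$, we may assume $x_j>r$. Let $i$ be the $x_j$-th project of $C_j$, so $i\in W\subseteq F(W)$. A project of $U\setminus W$ that precedes $i$ costs at most $\gamma_j=\operatorname{cost}(i)$, so it also lies in $F(W)$. There are thus at most $r$ such projects, and
$$\operatorname{cost}(U\cap[i])\le B+r\gamma_j .$$
Let $i'$ be the $(x_j-r)$-th project of $C_j$. Passing from $i$ to $i'$ drops $r$ projects of cost $\gamma_j$, so $\operatorname{cost}(U\cap[i'])\le B$. The first $x_j-r$ projects of $C_j$ therefore lie in $F(U)$. This proves the claim.

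The set $U$, and hence $y$, depends only on $x_1,\dots,x_{j-1}$. We choose $x_1,\dots,x_c$ in turn, trying the at most $2r+1$ values allowed by the claim. We then test each of the resulting vectors as in Lemma 2.

For $q+c$, note that a good set $W$ with $|W|\ge q$ automatically has $\delta(W)\le m-q=r$. Whether such a set exists is one integer program in $c$ variables:
$$0\le x_j\le|C_j|,\qquad \sum_j x_j\ge q,\qquad \sum_j\gamma_jx_j\in J .$$
If it is infeasible, it suffices to test the at most $q^c$ vectors with $\sum_jx_j<q$. ∎

Since $r<m$, we also recover the corollary in [11].

**Corollary 1.** *For every ordered rule $f$, both $f$-CCDC and $f$-DCDC are in XP for the parameter $c$.*

**Remark.** As in [11], a solution may have any size up to $r$. Under this definition, Lemma 1 applied to Subset Sum makes destructive control NP-hard already for $q=1$. Unless P = NP, the XP claim for $q$ in [11, Observation 1] therefore needs a different reading for this goal, such as requiring *exactly* $r$ deletions.

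Our results for $q$ hold under that reading too. In Theorem 1, use the target $S-T$ with $M=1$ and $r=N-k$. The solutions are then the complements, among the items, of perfect codes of size $k$, and $q=k+2$. In Theorem 4, equation (1) lets us enlarge $F(W)\setminus W$ by any projects outside $W\cup\{p\}$. So a good $W$ arises from exactly $r$ deletions if and only if $\delta(W)\le r$ and $|W|<q$. Testing the vectors with $\sum_j x_j<q$ decides this.

## 4 Approximation Algorithms

The problems $f$-Opt-CCDC and $f$-Opt-DCDC ask for a solution of minimum size. In the constructive case we assume $\operatorname{cost}(p)\le B$, so a solution exists. In the destructive case we follow [11]: if no solution exists, one deletes all $m$ projects, including $p$.

As observed in [11], trying all sets of size at most a constant $a$, and otherwise deleting everything allowed, gives an $m/a$-approximation. Lemma 1 with many guards shows that little more is possible. The following statement combines Theorems 5 and 6 of [11].

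**Theorem 5.** *Let $f\in\{\text{GreedyAV},\text{GreedyCost}\}$ and $\epsilon>0$. Approximating $f$-Opt-CCDC or $f$-Opt-DCDC within a factor of $m^{1-\epsilon}$ is NP-hard, even with two voters.*

*Proof.* We may assume $\epsilon\le1$. Given an instance of Subset Sum, build the election of Lemma 1 with $M=(3N)^{\lceil1/\epsilon\rceil}$ guards. For fixed $\epsilon$ this takes polynomial time. We have $M^\epsilon\ge3N$ and $m=N+M+1\le2M$.

If no subfamily sums to $T$, then by Lemma 1 every feasible output deletes all guards and has size at least $M$. If some subfamily sums to $T$, deleting its items is a solution of size at most $N$. An $m^{1-\epsilon}$-approximation then outputs a set of size at most
$$N\,m^{1-\epsilon}\le 2N\,M^{1-\epsilon}\le\tfrac23M .$$
Comparing the size of the output with $M$ decides Subset Sum. ∎

## 5 Conclusions

The classification of Schierreich and Sornat follows from two elementary facts. A single layer of guards tests whether the deleted costs sum to a target. The deletions needed to fund a set $W$ are exactly $F(W)\setminus W$, and their number does not grow when $W$ moves left within each cost class.

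We do not settle the question, raised in [11], of whether the problems are FPT in $c$ alone. By Lemma 2, it is equivalent to asking whether $\delta(W(x))$ can be minimized in FPT time over the vectors $x$ with $\sum_j\gamma_jx_j\in J$.
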